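# Survival Comparison via Stable Matching: Sharp Bounds for Any Number of Competing Risks under an Unknown Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing risks data determine individual survival functions once a copula is specified, but the copula is rarely known. We determine what the data imply about the difference between two individuals' risks when the only assumption is that they share the unknown copula. For any number $K$ of risks and unrestricted continuous marginals, we obtain the exact minimum and maximum of this difference, and hence a necessary and sufficient condition for a risk ranking to hold under every copula. The proof reduces the optimization over copulas to a stable matching problem between two outputs of a density estimator. The bounds are computed by a dynamic program that is polynomial in the numerical resolution for each fixed $K$. When $K$ is part of the input, deciding the sign is strongly coNP-complete. Estimation error passes to the guaranteed excess risk with constant one. We also show that, already for $K=3$, a sensitivity analysis over all Archimedean survival copulas can certify the wrong sign.

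## 1 INTRODUCTION

Survival models are often used to make comparisons: which of two patients is at higher risk, or which of two treatments lowers it. With $K$ competing risks, an individual with feature vector $x$ has latent times $T_1,\ldots,T_K$, and we observe only their minimum $T$ and its index $\Delta$. A comparison concerns the marginal distributions $F_k(t|x)=\Pr(T_k\le t|x)$, which these observations do not identify (Tsiatis, 1975).

A copula supplies the missing information (Zheng & Klein, 1995; Carrière, 1995). In *Survival Analysis via Density Estimation*, Yanagisawa & Akiyama (2025) estimate the discretized law of $(T,\Delta)$ given $x$ and convert it into marginals, using one given copula for all individuals. For an unknown copula, they offer individual versions of the bounds of Peterson (1976), or a range of copulas from a parametric family.

Both options have drawbacks for comparisons. Subtracting Peterson's bounds lets the two individuals have different copulas, so it discards the structure on which the model rests. Varying a parameter keeps that structure but examines few copulas. We therefore study the following questions.

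**Q1: Can we determine exactly which comparisons hold under every copula?** Yes. For every $K$, we find the minimum and maximum of $F_1(t|x)-F_1(s|x')$ over all copulas and marginals that reproduce the data (Theorem 1). Refining the time grid recovers the sharp bounds for exactly observed times, except where these bounds jump. This remains true if only smooth, strictly positive copula densities are allowed (Theorem 3).

**Q2: Can we compute these bounds?** Yes, for each fixed $K$. If probabilities are multiples of $1/n$, a dynamic program with at most $(n+1)^{2K-1}$ states suffices. Unless P = NP, no algorithm is polynomial in both $n$ and $K$ (Theorem 2).

**Q3: Can we use an arbitrary density estimator?** Yes. The error in the guaranteed excess risk is at most the sum of the total variation errors for the two individuals, whatever the numbers of risks and time bins. One-sided confidence limits for the density give valid and consistent limits for the difference (Theorem 4).

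The closest earlier works are Bond & Shaw (2006) and Lo & Wilke (2017), which also assume a copula that does not vary with $x$. The former bounds the transformations between latent times at different feature values. The latter gives conditions under which the sign of an effect is identified. For $K\ge3$ and unrestricted marginals, we know of no earlier necessary and sufficient condition for the sign and no sharp bound on the size. The usual reduction to two risks pools the remaining ones, which is justified for Archimedean survival copulas (Lo & Wilke, 2010). Section 6 shows that it fails in general.

Other results have different assumptions or targets. Bedford & Meilijson (1997) characterize the feasible marginals of a single population. Honoré & Lleras-Muney (2006) and Kim (2023) bound effects of a specified form. Shih et al. (2026) identify ratios of effects under an exclusion restriction, and Komiyama & Matsuda (2026) bound prediction scores under unrestricted dependence.

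Finally, our proofs borrow from matching theory. The stability notion is a case of the social stability of Askalidis et al. (2013), which relaxes that of Gale & Shapley (1962). The perturbation argument uses vacancy chains (Roth & Vande Vate, 1990; Blum et al., 1997). Xiao & Ling (2020) give an algorithm of a similar flavor for a different problem, manipulating sequential allocation with a fixed number of agents.

## 2 PRELIMINARIES

Fix $K\ge2$ and a grid $0=\zeta_0<\cdots<\zeta_B$. For each $x\in\mathcal X$, the data determine the probability table
$$r_{b,k|x}=\Pr(\zeta_{b-1}<T\le\zeta_b,\ \Delta=k\mid x),\qquad b\in[B],\ k\in[K].$$

**Models.** A *model* consists of one $K$-dimensional copula $C$ and continuous CDFs $F_k(\cdot|x)$ on $[0,\zeta_B]$, with $F_k(0|x)=0$, that reproduce all these tables. That is, draw $U\sim C$ and define $T_k$ by
$$T_k\le\zeta\iff U_k\le F_k(\zeta|x).\tag{1}$$
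Let $T=\min_kT_k$, and let $\Delta$ be a minimizing index, with ties broken by any rule. Then $(T,\Delta)$ must have the table $r_{\cdot|x}$. Every copula occurs in some model (Lemma 5).

**Target.** Fix individuals $x,x'$ and horizons $t,s\in\{\zeta_1,\ldots,\zeta_{B-1}\}$. Write $F_k=F_k(\cdot|x)$ and $G_k=F_k(\cdot|x')$, and mark the random variables of $x'$ with a prime. Our target is
$$D=F_1(t)-G_1(s).$$
The cumulative incidence functions (CIFs) are $V_k(\zeta)=\Pr(T\le\zeta,\Delta=k)$ and $W_k(\zeta)=\Pr(T'\le\zeta,\Delta'=k)$. Their sums over $k$ are $V$ and $W$.

**Left and Right Tables.** The *left table* $p$ is $r_{\cdot|x}$ with all bins after $t$ set to zero. The *right table* $q$ is $r_{\cdot|x'}$ with all bins after $s$ set to zero. We write $m(\cdot)$ for the total mass of a table and $m_1(\cdot)$ for its mass of risk 1. Peterson's bounds give
$$D\ge m_1(p)-m(q).\tag{2}$$

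## 3 SWEEP ALGORITHM

### 3.1 STEP 1: ESTIMATION OF THE TABLES

We obtain $p$ and $q$ from any conditional density estimator, as in Yanagisawa & Akiyama (2025). Until Section 5 we treat them as known.

### 3.2 STEP 2: COMPUTATION OF THE BOUNDS

The second step cancels the two tables against each other. The following definitions apply to any nonnegative tables.

**Definition 1.** (Sweep.) A *move* subtracts the same positive mass from a left cell $(a,k)$ and a right cell $(b,j)$, leaving both nonnegative. We call it a $(k,j)$-move, and we say that it *involves* risks $k$ and $j$. It is *clear for risk $i$* if, just before it, all left cells $(a',i)$ with $a'<a$ and all right cells $(b',i)$ with $b'<b$ are empty. A move is *allowed* if it is clear for the risks it involves. A *sweep* is a finite sequence of allowed moves.

Let $a_k$ and $b_k$ be the earliest nonempty left and right bins of risk $k$, with value $\infty$ if there is none. An allowed $(k,j)$-move uses the cells $(a_k,k)$ and $(b_j,j)$, and it exists exactly when
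$$a_k,b_j<\infty,\qquad a_k\le a_j,\qquad b_j\le b_k.\tag{3}$$
A *front move* chooses $k$ to minimize $a_k$ and $j$ to minimize $b_j$. It exists whenever both tables are nonempty, and it is clear for every risk. A *lift* is a $(k,1)$-move with $k\ne1$.

Let $\Gamma(p,q)$ be the least left mass of risk 1 that a sweep can leave behind. If $\Gamma(p,q)=0$, let $\Lambda(p,q)$ be the least total mass of lifts among sweeps that leave none. Both minima are attained (Lemma 1). Define
$$L(p,q)=\begin{cases}\Gamma(p,q)&\text{if }\Gamma(p,q)>0,\\ m_1(p)-m(q)+\Lambda(p,q)&\text{if }\Gamma(p,q)=0.\end{cases}\tag{4}$$
In the second case an optimal sweep removes at least $m_1(p)+\Lambda$ from $q$, so $L\le0$. Hence $\Gamma=\max\{L,0\}$.

**Algorithm 1** Sweep Algorithm

**Input:** Tables $p,q$ whose entries are multiples of $1/n$. **Output:** $L(p,q)$.

1. A state $(\alpha,\beta)\in\mathbb Z_{\ge0}^K\times\mathbb Z_{\ge0}^K$ counts the units of mass $1/n$ removed from each risk on the left and right. Set $\lambda(0,0)=0$ and $\lambda=\infty$ elsewhere.
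2. Visit the states with $\lambda<\infty$ in increasing order of $\sum_k\alpha_k$. For each $(k,j)$ satisfying (3), set
$$\lambda(\alpha+e_k,\beta+e_j)\leftarrow\min\{\lambda(\alpha+e_k,\beta+e_j),\ \lambda(\alpha,\beta)+\mathbb 1_{j=1\ne k}\}.$$
3. Let $\alpha^*$ be the largest $\alpha_1$ among visited states.
4. If $\alpha^*/n<m_1(p)$, return $m_1(p)-\alpha^*/n$.
5. Otherwise return $m_1(p)-m(q)+\min\{\lambda(\alpha,\beta):\alpha_1=\alpha^*\}/n$.

## 4 THEORETICAL ANALYSIS

Our main result states that sweeps capture everything a shared copula implies about the extremes of $D$.

**Theorem 1.** *(Sharp bounds.) For every $K\ge2$ and every family of probability tables,*
$$\min_{\text{models}}D=L(p,q),\qquad\max_{\text{models}}D=-L(q,p).$$
*Each extreme is attained by a model with a piecewise constant copula density and no ties. In particular, $F_1(t|x)>F_1(s|x')$ holds in every model if and only if $\Gamma(p,q)>0$, and the smallest possible excess is then $\Gamma(p,q)$.*

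The proof, in Appendix A, has three parts. Driving both individuals with the same $U$ turns a model into a stable matching of the tables. An exchange argument turns any stable matching into a sweep that is at least as good. Finally, a sweep defines a copula. The exchange argument is the main step, since it replaces a global constraint on a coupling by the local rule (3).

We call $\Gamma$ the *guaranteed excess risk*. Note that (4) involves only $x$ and $x'$ up to their horizons. Neither later follow-up nor data on other individuals can improve it.

**Theorem 2.** *(Complexity.) Suppose that the entries of $p$ and $q$ are multiples of $1/n$ and that $m(p)\le1$.*

*(1) Algorithm 1 returns $L(p,q)$ in $O(KB+K^2(n+1)^{2K-1})$ operations.*

*(2) When $K$ is part of the input, deciding whether $D>0$ in every model is coNP-complete, even if $t=s$ and $n$ is written in unary.*

The proof is in Appendix B. Since $\Gamma$ is either zero or at least $1/n$, part (2) also excludes computing it to accuracy $\epsilon$ in time polynomial in $K$, $B$ and $1/\epsilon$, unless P = NP.

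The extremal copulas above are rough, and they fit only the discretized data. The next result shows that the bounds do not depend on either feature. Here $t,s\in(0,\zeta_B)$ are arbitrary, and $L^*(t,s)$ denotes the supremum of $L$ over all grids containing them.

**Assumption 1.** *For every individual, the CIFs are continuous and their sum reaches one before $\zeta_B$. The function $V_1$ is strictly increasing near $t$, and $W_1$ is strictly increasing near $s$.*

**Theorem 3.** *(Exact times and smooth copulas.) Suppose that Assumption 1 holds. Let $D_{\rm all}$ be the infimum of $D$ over models that reproduce all CIFs at all times. Let $D_{\rm smooth}$ be the infimum over those whose copula has a polynomial density that is strictly positive on $[0,1]^K$. Then, for all small $\eta>0$,*
$$L^*(t,s)\le D_{\rm all}\le D_{\rm smooth}\le L^*(t+\eta,s-\eta).$$
*Moreover, the first three quantities have the same positive part.*

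The proof is in Appendix D. Thus the three quantities coincide unless $\eta\mapsto L^*(t+\eta,s-\eta)$ jumps at zero, and they always coincide when one of them is positive.

## 5 UPPER AND LOWER BOUNDS ESTIMATION

We now account for the error of Step 1. We state the result for the lower bound; the upper bound follows by exchanging the individuals.

**Theorem 4.** *(1) For all nonnegative tables,*
$$\Gamma(p,q)-\Gamma(\hat p,\hat q)\le\sum_{a,k}(p_{a,k}-\hat p_{a,k})_++\sum_{b,k}(\hat q_{b,k}-q_{b,k})_+.\tag{5}$$
*In particular, if $\hat p,\hat q$ come from estimated probability tables $\hat r$, then*
$$|\Gamma(\hat p,\hat q)-\Gamma(p,q)|\le\mathrm{TV}(\hat r_{\cdot|x},r_{\cdot|x})+\mathrm{TV}(\hat r_{\cdot|x'},r_{\cdot|x'}).$$

*(2) If $0\le p^-\le p$ and $q^+\ge q$ entrywise, then $L(p^-,q^+)\le L(p,q)$. Along such tables, $L(p^-,q^+)\to L(p,q)$ as $p^-\to p$ and $q^+\to q$.*

The proof is in Appendix C. The constant in (5) is optimal, because $\Gamma=(m(p)-m(q))_+$ when only risk 1 occurs.

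By part (2), simultaneous confidence limits for the cells give a lower confidence limit for $D$ at the same level. This limit converges to the sharp bound even where $L$ is discontinuous. Likewise, rounding $p$ down and $q$ up to multiples of $1/n$ keeps Algorithm 1 valid and changes $\Gamma$ by at most $2KB/n$. For fixed $K$, we can therefore compute $\Gamma$ to accuracy $\epsilon$ in time polynomial in $B/\epsilon$.

## 6 EXAMPLES

For comparison with larger $K$, we first specialize Theorem 1 to two risks. The proof is in Appendix E.

**Proposition 1.** *For $K=2$, we have $\Gamma=(V_1(t)-W_1(s)-z^*)_+$, where*
$$z^*=\max_{0<\zeta_a\le t,\ 0<\zeta_b\le s}\min\{V_1(\zeta_a)-W_1(\zeta_{b-1}),\ W_2(\zeta_b)-V_2(\zeta_{a-1})\}.$$
*If $\Gamma=0$, then $\Lambda=0$.*

**Gain over Peterson's Bounds.** Let $K$ be arbitrary. Suppose that $p$ and $q$ agree on the first $b_0$ bins, that each of these bins contains a single risk, and that $q$ has no later mass. By induction on the bin, every stable matching (Appendix A) pairs the identical cells. Lemma 3 then gives $\Gamma=V_1(t)-V_1(\zeta_{b_0})$. This can be positive while the bound (2) is arbitrarily close to $-1$.

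**Archimedean Copulas Can All Give the Wrong Sign.** Let $K=3$ and $t=s=1$. On $[0,2]$, give $x$ the constant cause-specific hazards $(1,1,1)$ and give $x'$ the hazards $(\frac12,1,1)$. Extend both laws so that Assumption 1 holds. Then $V(1)=1-e^{-3}$ and $W(1)=1-e^{-5/2}$.

Under an Archimedean survival copula, the pair $(T_1,\min\{T_2,T_3\})$ has a copula that does not depend on the individual. Hence Proposition 1 applies to the pooled data. As the grid is refined,
$$z^*\to\max_{0\le v\le V(1),\ 0\le w\le W(1)}\min\{v/3-w/5,\ 4w/5-2v/3\}=2W(1)/15.$$
To see the equality, average the two terms with weights $2/3$ and $1/3$, and take $v=w=W(1)$. Every Archimedean survival copula therefore gives
$$D\ge(V(1)-W(1))/3>0.01.$$

Now keep the risks separate. Put $y=V_k(1)\approx0.3167$ and $c=W_2(1)=W_3(1)=2W_1(1)\approx0.3672$, so that $3c/4<y<7c/8$. On any grid, make the following moves in order.

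| Moves | $(1,1)$ | $(2,2)$ | $(1,2)$ | $(3,3)$ | $(1,3)$ |
|---|---|---|---|---|---|
| Total mass | $c/2$ | $3c/4$ | $c/4$ | $y$ | $y-3c/4$ |

The $(1,j)$-moves with $j\ne1$ satisfy (3). Indeed, $b_1=\infty$, the three left columns are initially identical, and column $j$ has lost at least as much mass as column 1. Thus $\Gamma=\Lambda=0$ and $L=y-W(1)\approx-0.601$. The same sweep works at nearby horizons. By Theorem 3, some smooth copula reproduces the data exactly and has $D<-0.6$.

**Lifts Matter for Three Risks.** Let the first four left bins contain risks $2,1,3,1$, and let the first three right bins contain risks $1,2,3$, each with mass $1/4$. The moves $(2,1),(1,3),(1,2)$ show that $\Gamma=0$. Without a lift, the first left unit of risk 1 must take the right unit of risk 1, and (3) then prevents the second from ever being removed. Hence $\Lambda=1/4$ and $L=0$, whereas (2) gives $-1/4$.

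## 7 CONCLUSION

Under a shared unknown copula, the sharp comparison of two individuals is a finite problem on their estimated tables, for any number of risks. Our sharpness results concern one pair at a time. Averaging the bounds over many pairs remains valid, but different pairs may require different extremal copulas. Sharp bounds for such averages remain open.

## A PROOF OF SHARPNESS

### A.1 BASIC PROPERTIES OF SWEEPS

**Lemma 1.** *(1) Suppose that $(p^n,q^n)\to(p,q)$ and that a sweep of each $(p^n,q^n)$ is given. Along a subsequence, the total masses moved between each pair of cells converge to those of a sweep of $(p,q)$. In particular, the minima defining $\Gamma$ and $\Lambda$ are attained.*

*(2) If all entries are multiples of $1/n$, these minima are attained by sweeps whose moves have mass $1/n$.*

*Proof.* (1) Merge all moves on the same pair of cells into the first of them. Cells are only emptied earlier, so the result is a sweep, and it has at most $(KB)^2$ moves. Pass to a subsequence on which the list of cell pairs is constant and the masses converge. Clearance consists of linear equations in the masses and table entries, so it holds in the limit. Discard moves of limiting mass zero.

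(2) Fix the list of cell pairs of an optimal sweep. Let the masses vary over nonnegative values such that no cell is overdrawn and every cell left empty by the original sweep is still left empty. If a move requires a cell to be empty, then neither that move nor a later one uses the cell. Hence every such choice is a sweep, after zero moves are discarded.

The constraint matrix is the incidence matrix of a bipartite multigraph. It is totally unimodular, so all vertices of the feasible polytope have coordinates in $\mathbb Z/n$ (Schrijver, 1986, Chapter 19). Both objectives are linear. Choose an optimal vertex and split its moves into units. □

### A.2 FROM MODELS TO STABLE MATCHINGS

A *matching* of $(p,q)$ assigns a nonnegative mass to each pair of a left cell and a right cell, without overdrawing any cell. The remaining mass is *unmatched*, and we regard its partner as lying in bin $\infty$. The matching is *blocked* at $(k,a,b)$ if both of the following hold:

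- Some mass of the left cell $(a,k)$ has its partner in a bin later than $b$.
- Some mass of the right cell $(b,k)$ has its partner in a bin later than $a$.

A matching is *stable* if it is nowhere blocked. Stability depends only on which paired and unmatched masses are positive. It is therefore preserved when all these masses are rounded down (changing the tables accordingly), and it is preserved under limits.

For a matching $\pi$, let $u(\pi)$ be its unmatched left mass of risk 1. Let $d(\pi)$ be the mass of its pairs in which both cells have risk 1.

Given a model, generate both individuals from the same $U$. For $0\le\sigma\le s$, let $q^\sigma$ be the table of $(T',\Delta')$ restricted to the event $\{T'\le\sigma\}$. Let $\pi^\sigma$ be the matching of $(p,q^\sigma)$ given by the joint law of the two cells on the event $\{T\le t,\ T'\le\sigma\}$.

**Lemma 2.** *The matching $\pi^\sigma$ is stable.*

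*Proof.* Suppose that it is blocked at $(k,a,b)$, and put $\zeta=\min\{\zeta_b,\sigma\}$. By the first condition, $T_k\le\zeta_a$ and $T'>\zeta$ hold together with positive probability. By (1), this implies $G_k(\zeta)<F_k(\zeta_a)$. By the second condition, $T'_k\le\zeta$ and $T>\zeta_a$ hold together with positive probability. This implies $F_k(\zeta_a)<G_k(\zeta)$, a contradiction. □

### A.3 FROM STABLE MATCHINGS TO SWEEPS

**Lemma 3.** *For every stable matching $\pi$, there is a sweep that leaves left mass $u(\pi)$ of risk 1 and whose $(1,1)$-moves have total mass at least $d(\pi)$. Moreover, $\Gamma(p,q)$ is the minimum of $u(\pi)$ over stable matchings.*

*Proof.* For the first claim, rounding and Lemma 1(1) reduce the problem to integer masses. Split all masses into units. For a unit $y$, let $\tau(y)$ be its bin and $\tau^*(y)$ the bin of its partner. A left unit $y$ and a right unit $z$ *block* if they have the same risk, $\tau(z)<\tau^*(y)$ and $\tau(y)<\tau^*(z)$. A right unit of risk $l$ in bin $b_l$ is a *head*.

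We use induction on the number of pairs. If there are none, take the empty sweep. Otherwise, it suffices to find an allowed move and a stable matching of the remaining units such that, counting the move as a pair, $u$ is unchanged and $d$ does not decrease.

*Reductions.* We may assume that some head is matched. If not, take any pair $(y,z')$ and rematch $y$ to a head $z$ of the same risk as $z'$. Only $z'$ receives a later partner, and a unit that blocks with $z'$ now would have blocked with $z$ before. The matching thus stays stable, with the same $u$ and $d$.

If some pair is itself an allowed move, we make that move and are done. Assume from now on that no pair is allowed.

*Choice of the move.* Choose a head $z$ that minimizes $(\tau^*(z),\tau(z))$ lexicographically. Let $j$ be its risk. Let $y$ be its partner, with risk $i$ and bin $a^*$. We need two facts.

(a) *A left unit $w$ of risk $l$ with $\tau(w)<a^*$ satisfies $\tau^*(w)\le b_l$.* Otherwise it would block with a head of risk $l$, whose partner lies in bin $a^*$ or later.

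(b) *We have $b_j\le b_i$.* Otherwise a head of risk $i$ is earlier than $z$. Since it does not block with $y$, its partner lies in bin $a^*$ or earlier. This contradicts the choice of $z$.

Let
$$A=\{l:\ a_l<a^*,\ b_j\le b_l\le b_i\}.$$
If neither $i$ nor $j$ were in $A$, then (b) would give $a_i,a_j\ge a^*$, and $(y,z)$ would be allowed. So $A$ contains $i$ or $j$. Choose $k\in A$ with the least $b_k$, breaking ties first in favor of $j$ and then of $i$. In particular, $k=j$ whenever $j\in A$.

Let $y'$ be a left unit of risk $k$ in bin $a_k$. The move $(y',z)$ satisfies (3). Indeed, $b_j\le b_k$, and if $k\ne j$ then $a_j\ge a^*>a_k$. Make this move and give $y$ the former partner $z'$ of $y'$. If $y'$ was unmatched, leave $y$ unmatched.

*Stability.* Among the remaining units, only $y$ and $z'$ have changed partners. By (a), the new partner of $y$ lies in a bin at most $b_k\le b_i$, so $y$ cannot block. Let $l$ be the risk of $z'$. A left unit blocking with $z'$ has risk $l$ and lies before bin $a^*$. By (a), its partner lies in a bin at most $b_l\le\tau(z')$, so it does not block.

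*The value of $u$.* If $y'$ was matched, the set of matched left units is unchanged. Otherwise (a) gives $b_k=\infty$. Then $j\notin A$, so $i\in A$, and $b_i=\infty$. The tie rule gives $k=i$, so $y$ and $y'$ have the same risk. In both cases $u$ is unchanged.

*The value of $d$.* If $y'$ and $z'$ had the same risk, then $z'$ would be a head by (a), and $(y',z')$ would have been allowed. So that pair did not count toward $d$. If $y$ and $z$ have the same risk, then $i=j\in A$ and $k=j$, so $(y',z)$ has that risk on both sides too. Thus $d$ does not decrease, and the induction is complete.

For the second claim, the first gives $\Gamma\le u(\pi)$ for every stable $\pi$. Conversely, extend an optimal sweep by front moves until one table is empty, and view its moves as a matching. Suppose that this matching is blocked at $(k,a,b)$. At least one of the two masses that witness the block is removed by a move. The first such move is not clear for $k$, because the other mass is still present in an earlier bin than the one the move uses on that side. So the matching is stable, and $u\le\Gamma$. □

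### A.4 FROM SWEEPS TO MODELS

Consider a sweep that empties the full tables $r_{\cdot|x}$ and $r_{\cdot|x'}$. Number its moves $\nu=1,2,\ldots$. Move $\nu$ has mass $\mu(\nu)$, left cell $(a(\nu),k(\nu))$ and right cell $(b(\nu),j(\nu))$. A linear order $\prec_i$ on all moves is *admissible for risk $i$* if $\nu'\prec_i\nu$ implies the lexicographic inequalities
$$\begin{aligned}(a(\nu'),\nu')&<(a(\nu),\nu)&&\text{when }k(\nu)=i,\\(b(\nu'),\nu')&<(b(\nu),\nu)&&\text{when }j(\nu)=i.\end{aligned}\tag{6}$$
By the definition of clearance,
$$\text{(6) holds whenever }\nu'<\nu\text{ and }\nu'\text{ is clear for }i.\tag{7}$$
Hence the following *default order* is admissible: first the moves involving $i$, in sweep order, and then all others.

**Lemma 4.** *Given admissible orders $\prec_1,\ldots,\prec_K$, there are a piecewise constant copula density and continuous marginals that reproduce both tables without ties and have these properties:*

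- *$F_1(t)$ is the mass of the shortest initial segment of $\prec_1$ that contains all moves with $k(\nu)=1$ and $\zeta_{a(\nu)}\le t$.*
- *$G_1(s)$ is the mass of the longest initial segment of $\prec_1$ in which all moves have $\zeta_{b(\nu)}\le s$.*

*Proof.* For each $i$, divide $(0,1]$ into consecutive intervals $I_{i,\nu}$ of lengths $\mu(\nu)$, in the order $\prec_i$. With probability $\mu(\nu)$, draw $U$ uniformly from the box $\prod_iI_{i,\nu}$. Each coordinate is uniform, so this defines a copula.

For $x$, give the moves disjoint time slots in the order of $(a(\nu),\nu)$, with the slot of $\nu$ in the interior of bin $a(\nu)$. During that slot, raise $F_{k(\nu)}$ linearly to the right endpoint of $I_{k(\nu),\nu}$. Otherwise keep all marginals constant.

By (6), each marginal is nondecreasing, and during slot $\nu$ it crosses only intervals that belong to $\nu$ or to moves with earlier slots. So no coordinate of box $\nu$ is reached before its slot, and the whole box fails from risk $k(\nu)$ alone during its slot. This reproduces the table and gives the stated $F_1(t)$. After all slots, raise every marginal to one within the last bin.

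Construct the marginals of $x'$ in the same way. Add one slot just before $s$, after all other slots up to $s$, in which $G_1$ rises to the end of the stated segment. By (6), the segment contains every move with $j(\nu)=1$ and $\zeta_{b(\nu)}\le s$, and by definition it contains no move with a later right bin. Thus $G_1$ remains nondecreasing. The extra slot crosses only boxes that have already failed, so the table is unchanged. □

**Lemma 5.** *For every copula and every probability table, there are continuous marginals that reproduce the table without ties.*

*Proof.* Give each cell $(b,k)$ its own slot inside bin $b$. During that slot, raise only $F_k$, until $\Pr(U_i>F_i\text{ for all }i)$ has dropped by the mass of the cell. This is possible because the probability is continuous in $F_k$, vanishes at $F_k=1$, and starts at the total mass of the cells not yet treated. After the last slot, raise all marginals to one. □

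Lemma 5 extends the construction of Lemma 4 to all other individuals.

### A.5 PROOF OF THEOREM 1

By symmetry, it suffices to treat the minimum.

**Validity.** Take any model. If $D>0$, then (1) gives
$$u(\pi^s)=\Pr(\Delta=1,\ T\le t,\ T'>s)\le\Pr(G_1(s)<U_1\le F_1(t))=D.$$
Lemmas 2 and 3 yield $L\le\Gamma\le D$.

If $D\le0$, choose $\sigma\le s$ with $G_1(\sigma)=F_1(t)$. On the event $\{\Delta=1,T\le t\}$ we have $U_1\le G_1(\sigma)$, and hence $T'\le\sigma$. This event and $\{\Delta'=1,T'\le\sigma\}$ both lie in $\{U_1\le F_1(t)\}$, and their intersection has probability $d(\pi^\sigma)$. Therefore
$$u(\pi^\sigma)=0,\qquad m_1(p)+m_1(q^\sigma)-d(\pi^\sigma)\le F_1(t).\tag{8}$$
By Lemma 3, some sweep of $(p,q^\sigma)$ removes all left mass of risk 1 with lifts of mass at most $m_1(q^\sigma)-d(\pi^\sigma)$.

Let $h\ge1$ be the first bin with $\zeta_h\ge\sigma$. The table $q^\sigma\le q$ equals $q$ before bin $h$ and vanishes after it, so this is also a sweep of $(p,q)$. Hence $\Gamma=0$. Using (8) and $G_1(s)\le\Pr(T'\le s)=m(q)$, we obtain
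$$L=m_1(p)+\Lambda-m(q)\le F_1(t)-m(q)\le D.$$

**Attainment when $\Gamma>0$.** Run an optimal sweep of $(p,q)$ on the full tables, and call it the first phase. Continue with $(1,1)$-moves until one table has no mass of risk 1. Finish with front moves, and apply Lemma 4 with the default orders.

The first-phase moves involving risk 1 form an initial segment of $\prec_1$, of mass $\mu_0$ say. Their right cells lie at or before $s$, so $G_1(s)\ge\mu_0$. The next moves in $\prec_1$ all have $k(\nu)=1$, until the left mass of risk 1 is exhausted. They use that mass in time order, so $F_1(t)=\mu_0+\Gamma$. Thus $D\le\Gamma$.

**Attainment when $\Gamma=0$.** Take a sweep attaining $\Lambda$ as the first phase, and finish with front moves. The front moves are clear for risk 1, and their right bins are nondecreasing. Use the default orders for $i\ne1$. Let $\prec_1$ consist of four blocks, each in sweep order:

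1. First-phase moves involving risk 1.
2. Later moves with $\zeta_{b(\nu)}\le s$.
3. First-phase moves not involving risk 1.
4. Later moves with $\zeta_{b(\nu)}>s$.

Blocks 1, 2 and 4 together are in sweep order and are clear for risk 1, so (7) applies among them. A move $\nu$ in block 3 imposes no condition in (6). If $\nu'$ is in block 3 and $\nu$ is in block 4, then $\zeta_{b(\nu')}\le s<\zeta_{b(\nu)}$. If also $k(\nu)=1$, then $\zeta_{a(\nu')}\le t<\zeta_{a(\nu)}$, because the first phase removed all left mass of risk 1 up to $t$. So the order is admissible.

Block 1 has mass $m_1(p)+\Lambda$, and blocks 1 to 3 have total mass $m(q)$. Lemma 4 gives $F_1(t)\le m_1(p)+\Lambda$ and $G_1(s)=m(q)$. Thus $D\le L$. □

## B PROOF OF THEOREM 2

(1) A sweep removes the mass of each risk in time order, so the state $(\alpha,\beta)$ determines the remaining tables. By induction, $\lambda(\alpha,\beta)$ is the least number of lifts in a sweep of unit moves that reaches the state. Correctness follows from Lemma 1(2). Since $\sum_k\alpha_k=\sum_k\beta_k\le n$, there are at most $(n+1)^{2K-1}$ states, each with at most $K^2$ transitions.

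(2) A sweep of at most $n$ unit moves certifies $\Gamma=0$, so the problem is in coNP. For hardness, we use the following consequence of the strong NP-completeness of 3-Partition (Garey & Johnson, 1979). Given positive integers $c_2,\ldots,c_K$ in unary with sum $MH$, it is NP-hard to decide whether they can be split into $M$ groups of sum $H$.

Put $Z=HM(M-1)/2$ and $R=Z+M$. Take $B=2M$ and $t=s=\zeta_{2M-1}$. Before normalization, the nonzero entries are
$$q_{1,k}=Rc_k,\qquad p_{2g-1,1}=H(R-g+1)\ \ (1\le g\le M),\qquad p_{2g,k}=c_k\ \ (1\le g<M),$$
for $k\ge2$. Note that $m(q)-m_1(p)=Z$. Add mass in bin $B$ to give the full tables a common total $n$, and divide by $n$. This $n$ is polynomial in the input size. We show that $\Gamma=0$ exactly when the partition exists.

Suppose that the partition exists. For $g=1,\ldots,M$, use the left cell $(2g-1,1)$ to remove the remaining right mass $(R-g+1)c_k$ of each risk $k$ in group $g$. Then remove the left cell $(2g,k)$ by a $(k,k)$-move for each $k$ in a later group. All these moves are allowed, and they remove all left mass of risk 1.

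Conversely, suppose that a sweep removes all left mass of risk 1. Then exactly $Z$ of the right mass is not paired with risk 1. Since $Rc_k>Z$, each $k\ge2$ takes part in a $(1,k)$-move. Let $2g_k-1$ be the latest left bin used by such a move. That move is clear for $k$, so left mass at least $(g_k-1)c_k$ of risk $k$ has been removed. Hence
$$\sum_{k\ge2}(g_k-1)c_k\le Z.\tag{9}$$
Let $N_g=\sum_{k:\,g_k\le g}c_k$. All but at most $Z$ of the right mass of these risks is paired with left mass of risk 1 in bins up to $2g-1$. So $RN_g-Z\le RHg$. Since $Z<R$ and $N_g$ is an integer, $N_g\le Hg$. Consequently,
$$\sum_{k\ge2}(g_k-1)c_k=\sum_{g=1}^{M-1}(MH-N_g)\ge\sum_{g=1}^{M-1}(M-g)H=Z.$$
Together with (9), this forces $N_g=Hg$ for every $g$. The sets $\{k:g_k=g\}$ form the required partition. □

## C PROOF OF THEOREM 4

**Lemma 6.** *Let $\pi$ be a stable matching of $(p,q)$. For any nonnegative tables $(\tilde p,\tilde q)$, there is a stable matching $\tilde\pi$ of them with*
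$$u(\tilde\pi)\le u(\pi)+\sum_{a,k}(\tilde p_{a,k}-p_{a,k})_++\sum_{b,k}(q_{b,k}-\tilde q_{b,k})_+,$$
$$d(\tilde\pi)\ge d(\pi)-\sum_a(p_{a,1}-\tilde p_{a,1})_+-\sum_b(q_{b,1}-\tilde q_{b,1})_+.$$

*Proof.* By rounding and taking limits, we may assume integer masses. Add or delete one unit at a time. After each change, every blocking pair contains one particular unmatched unit $w$, which is either the new unit or the partner of the deleted one.

If a blocking pair exists, match $w$ with the earliest unit $z$ that blocks with it. Then $w$ no longer blocks, and $z$ has a strictly earlier partner. Every remaining blocking pair contains the former partner of $z$, and we repeat with that unit. Each step makes one partner on the side of $z$ strictly earlier and none later, so the process ends in a stable matching.

If $w$ is a right unit, no left unit becomes unmatched. This covers deleting a left unit and adding a right unit. If $w$ is a left unit, at most one additional left unit ends up unmatched. This covers the other two changes and proves the first inequality.

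Each repair step replaces the pair containing $z$ by a pair with the risk of $z$ on both sides, so it cannot decrease $d$. Only deleting a unit of risk 1 can do so, and by at most one. This proves the second inequality. □

*Proof of Theorem 4.* Inequality (5) follows from Lemmas 3 and 6, starting from an optimal matching of $(\hat p,\hat q)$. For truncated probability tables, each sum in (5) is at most the corresponding total variation distance. Exchanging the true and estimated tables completes part (1).

For part (2), first let $\Gamma(p,q)>0$. Then (5) gives $L(p^-,q^+)\le\Gamma(p^-,q^+)\le L(p,q)$, and it also gives convergence.

Now let $\Gamma(p,q)=0$. Take a model with $D=L(p,q)\le0$, and choose $\sigma$ and $h$ as in Appendix A.5. Let $\tilde q$ equal $q^+$ before bin $h$ and equal $q^\sigma$ from bin $h$ on. Then
$$q^\sigma\le\tilde q\le q^+,\qquad m_1(\tilde q)-m_1(q^\sigma)\le m(q^+)-m(q).$$
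Lemma 6 turns $\pi^\sigma$ into a stable matching $\tilde\pi$ of $(p^-,\tilde q)$ with $u(\tilde\pi)=0$ and $d(\tilde\pi)\ge d(\pi^\sigma)-m_1(p)+m_1(p^-)$. The sweep given by Lemma 3 is also a sweep of $(p^-,q^+)$. Hence $\Gamma(p^-,q^+)=0$, and (8) gives
$$\Lambda(p^-,q^+)\le m_1(\tilde q)-d(\tilde\pi)\le F_1(t)-m_1(p^-)+m(q^+)-m(q).$$
Thus $L(p^-,q^+)\le F_1(t)-m(q)\le L(p,q)$. Finally, Lemma 1(1) gives $\liminf\Lambda(p^-,q^+)\ge\Lambda(p,q)$, which proves convergence. □

## D PROOF OF THEOREM 3

An exact model is a model for every grid, so the first inequality follows from Theorem 1. The second is immediate.

For the third, let $P$ be a law on $[0,\zeta_B]\times[K]$. A *weak solution* for $(C,P)$ consists of possibly discontinuous CDFs $F_k$ on $[0,\zeta_B]$ and a possibly randomized minimizing index $\Delta$ such that (1) gives $(T,\Delta)\sim P$.

**Compactness.** Consider weak solutions for $(C_n,P_n)$, where $P_n\to P$ weakly. Along a subsequence, the marginals converge weakly, and $(U^n,\Delta^n)$ converges in law to some $(U,\Delta)$, where $U$ has a copula $C$ as its CDF. By Skorokhod's representation, we may take the latter convergence to be almost sure. Each $U_k$ almost surely avoids the countably many jumps of the limiting quantile function, so $T_k^n\to T_k$ almost surely. The limit is therefore a weak solution for $(C,P)$.

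**Existence.** Let $C$ have a strictly positive density. Let $P$ have continuous CIFs whose sum first reaches one at $\omega<\zeta_B$. Lemma 5 on grids of vanishing mesh, followed by compactness, gives a weak solution for $(C,P)$.

For $\zeta<\omega$, all $F_k(\zeta)$ are below one. A jump at $\zeta$ would then give $\Pr(T=\zeta)>0$, so the marginals are continuous before $\omega$ and vanish at zero. Since $T<\omega$ almost surely, we may redefine them continuously on $[\omega,\zeta_B]$ without changing $(T,\Delta)$. Thus $C$ occurs in an exact model.

**Comparison of Solutions.** We need a weak form of the identification property that Zheng & Klein (1995) proved for two risks. Let $F$ and $\tilde F$ be weak solutions for the same $(C,P)$, where $P$ has continuous CIFs, and drive them with the same $U$. Put
$$E=\{(\zeta,k):F_k(\zeta)\ge\tilde F_k(\zeta)\}.$$
Almost surely, no $\tilde F_k$ jumps at $T$. If $T\le\tilde T$ and $\Delta=k$, then $F_k(T)\ge U_k\ge\tilde F_k(T)$, so $(T,\Delta)\in E$. If $\tilde T<T$ and $\tilde\Delta=k$, then $\tilde F_k(\tilde T)\ge U_k>F_k(\tilde T)$, so $(\tilde T,\tilde\Delta)\notin E$. Both outcomes have law $P$, and hence
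$$\Pr(\min\{T,\tilde T\}\le\zeta)\le\Pr(T\le\zeta)=\Pr(\tilde T\le\zeta)\quad\text{for all }\zeta.$$
It follows that $T=\tilde T$ almost surely. On the event $\{\Delta=1,\ \zeta<T\le\zeta'\}$ we then have $\tilde F_1(\zeta)<U_1\le F_1(\zeta')$. Therefore
$$\tilde F_1(\zeta)\le F_1(\zeta')\quad\text{whenever }P((\zeta,\zeta']\times\{1\})>0.\tag{10}$$
The same holds with $F$ and $\tilde F$ exchanged.

**Conclusion.** Take grids of vanishing mesh that contain $t+\eta$ and $s-\eta$. Theorem 1 gives models $(C_n,F^n,G^n)$ for these grids with
$$F_1^n(t+\eta)-G_1^n(s-\eta)\le L^*(t+\eta,s-\eta).$$
The Bernstein polynomials of a copula are copulas and converge to it uniformly (Sancetta & Satchell, 2004). Mixing one with the independence copula gives a copula $\tilde C_n$ within $1/n$ of $C_n$ whose density is a strictly positive polynomial. Let $(\tilde C_n,\tilde F^n,\tilde G^n)$ be an exact model.

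Along a subsequence, both sequences converge to weak solutions with the same copula and the true observed laws. Weak convergence and (10) give
$$\limsup\tilde F_1^n(t)\le\tilde F_1(t)\le F_1(t+\eta/2)\le\liminf F_1^n(t+\eta),$$
$$\liminf\tilde G_1^n(s)\ge\tilde G_1(s-\eta/2)\ge G_1(s-\eta)\ge\limsup G_1^n(s-\eta).$$
Hence $D_{\rm smooth}\le L^*(t+\eta,s-\eta)$.

Finally, refining a grid cannot decrease $L$, by Theorem 1. Applying (5) on grids that contain all four horizons gives
$$L^*(t+\eta,s-\eta)_+\le L^*(t,s)_++V(t+\eta)-V(t)+W(s)-W(s-\eta).$$
Letting $\eta\to0$ proves the claim about positive parts. □

## E PROOF OF PROPOSITION 1

Let $\alpha_k$ and $\beta_k$ be the left and right masses of risk $k$ removed so far, and put
$$z=\alpha_1-\beta_1=\beta_2-\alpha_2.$$
Only $(1,2)$-moves increase $z$. Just after such a move in bins $(a,b)$, clearance gives
$$\alpha_1\le V_1(\zeta_a),\quad\beta_1\ge W_1(\zeta_{b-1}),\quad\beta_2\le W_2(\zeta_b),\quad\alpha_2\ge V_2(\zeta_{a-1}).$$
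Since $z^*\ge0$, every sweep has $z\le z^*$ throughout. Hence $\alpha_1\le W_1(s)+z^*$.

For the converse, repeat the following rule with the largest possible mass, as long as left mass of risk 1 and some right mass remain:

- If $b_1<b_2$, make a $(1,1)$-move.
- Otherwise, if $a_2<a_1$, make a $(2,2)$-move.
- Otherwise, make a $(1,2)$-move.

Each move is allowed and empties a cell. There are no lifts, so $z$ never decreases. If the rule removes all left mass of risk 1, then $\Gamma=\Lambda=0$, and the first paragraph shows that the formula also gives zero.

Otherwise the rule empties the right table. Fix $(a,b)$ and consider the first moment at which $\beta_2=W_2(\zeta_b)$. Until then $b_2\le b$, so $\beta_1\le W_1(\zeta_{b-1})$. If $\alpha_2\le V_2(\zeta_{a-1})$, then $z\ge W_2(\zeta_b)-V_2(\zeta_{a-1})$. If not, some $(2,2)$-move was made with $a_1>a_2\ge a$. Then $\alpha_1\ge V_1(\zeta_a)$, and so $z\ge V_1(\zeta_a)-W_1(\zeta_{b-1})$.

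At the end, therefore, $z=z^*$ and $\alpha_1=W_1(s)+z^*<V_1(t)$. This matches the upper bound, so $\Gamma=V_1(t)-W_1(s)-z^*>0$. □
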